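\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[sort,compress]{cite}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tour}{\mathrm{tour}}
\newcommand{\CT}{\mathbf{CT}}

\begin{document}

\title{Communication and Memory in Supervisor Localization of Tree-Structured Cluster Tools}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Supervisor localization}, due to Cai and Wonham, divides the optimal nonblocking supervisor of a discrete-event system among its agents. For a five-robot Cluster Tool they obtained small controllers that communicate only with nearest neighbors, after adding certain reservation specifications. In this paper we ask what localization costs without those specifications. We answer for trees of $n$ single-arm robots joined by one-slot buffers. We assume that the loading robot has one neighbor, that each robot has at least two chambers, and that all wafers follow one depth-first route, which visits each chamber once and passes a chamber between any two buffers. We first give the optimal supervisor in closed form, as an acyclicity test that runs in linear time. We then determine all event sets over which a robot has a local controller: each robot must observe every other robot. Its controller needs at least $2^{(n-2)/2}$ states, and at least $2^{n-2}$ when the tree is a path. Finally we prove that a set of reservations yields nearest-neighbor control if and only if it covers every link not incident with the loading robot. For five robots, the least such set is the one Cai and Wonham chose.
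\end{abstract}

\section{Introduction}\label{sec:intro}

Supervisor localization \cite{CW10,CW13} is a method for distributed control of discrete-event systems in the framework of Ramadge and Wonham \cite{RW87}. It starts from the optimal (maximally permissive) nonblocking supervisor and gives each agent a \emph{local state tracker} and \emph{local control functions}, which together reproduce the optimal behavior. The method has since been extended, for example to communication delay and to partial observation \cite{ZCGW16,ZCW17}. It always succeeds, but it promises neither small trackers nor sparse communication. Evidence for these two properties comes from case studies.

One such study, in \cite{CW13}, concerns Cluster Tool, a wafer processing system in which a line of robots carries wafers inward and back out through shared one-slot buffers. The model is that of Su, van Schuppen and Rooda \cite{SSR10,SSR12}, who computed optimal distributed supervisors for four robots by abstraction. Cai and Wonham treated five robots and obtained readable rules, with communication only between nearest neighbors. To do so they added specifications $D_i$, which they called ``possibly restrictive'': a robot may send a wafer outward only when the next chamber is free and no other wafer is heading for it. We call these specifications \emph{reservations}. They also designed counting coordinators by hand, and verified the design by symbolic computation.

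In this paper we ask whether the locality of that solution belongs to the tool or to the reservations. Would localization of the original problem, done as well as possible, also give small nearest-neighbor controllers? A run of a localization algorithm cannot settle this, since it returns one solution among many, and finding a smallest one is NP-hard in general \cite{SW04}. We settle it for any number $n$ of robots, and for a class of tree-shaped layouts that we call \emph{tree tools} (Definition~\ref{def:tool}).

There are four results. First, we describe the optimal supervisor explicitly (Theorem~\ref{thm:sup}). Match the wafers in transit to the empty chambers ahead of them, as one matches brackets, and let each wafer wait for every resource on the way to its match. A move is allowed exactly when this waiting relation remains acyclic. The result holds for any single route through unit-capacity resources that satisfies a separation condition.

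Second, we find all event sets over which a robot of a tree tool without reservations has a local controller (Theorem~\ref{thm:com}). Each contains an event of every other robot. The smallest ones for a robot $R$ contain exactly $2(n-1)-\deg R$ events of other robots.

Third, even if it observes all events, each robot of such a tool needs at least $2^{(n-2)/2}$ tracker states, and at least $2^{n-2}$ on a line (Theorem~\ref{thm:mem}).

Fourth, we characterize the sets of reservations under which nearest-neighbor control of a tree tool is possible (Theorem~\ref{thm:res}). Under these sets, each event has a controller whose size is at most linear in the number of chambers. Hence the rules of \cite{CW13} are correct for every $n$, and none of the $D_i$ can be dropped without losing nearest-neighbor control.

We note that Theorem~\ref{thm:sup} is a result on deadlock avoidance, where optimal control is NP-hard in general \cite{LR01}. Optimal polynomial policies are known when every resource has capacity at least two \cite{LR01,DTAKK24}, and more generally when certain unit resources at which circuits meet are absent \cite{XZLT09}. In Cluster Tool, circuits meet at every robot and buffer, and all have unit capacity. Conditions that count free space in interacting circuits appear in \cite{Wu99,ZJD03}, and our counting of wafers against chambers is in that spirit. Oriolo and Russo Russo \cite{OR24} characterize safety on trees with many routes, for a restricted class of ``wise'' states; we treat one route and all states. Circular waiting \cite{CES71} and greedy evacuation in the manner of the banker's algorithm \cite{LRF98} are classical ideas. What we add is a waiting relation for which they are exact. Bounding controller size by pairwise incompatible states is also standard \cite{SW04}. We know of no earlier description of the optimal Cluster Tool supervisor for general $n$, nor of lower bounds on its localizations.

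Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:problem} states the problem. Section~\ref{sec:sup} derives the optimal supervisor, and Section~\ref{sec:loc} determines the cost of localizing it. Section~\ref{sec:case} returns to Cluster Tool, and Section~\ref{sec:concl} concludes.

\section{Preliminaries on Routes and Local Controllers}\label{sec:prelim}

A \emph{route} is a sequence $\rho(1),\ldots,\rho(m)$ of resources of capacity one, with $\rho(x)\neq\rho(x+1)$. The indices $x$ are \emph{positions}. A resource that occurs once is a \emph{chamber}, and any other resource is \emph{shared}. We use the same words for their positions. The \emph{route digraph} has the resources as vertices and the edges $\rho(x)\to\rho(x+1)$.

A \emph{state} is a set $b\subseteq[1,m]$ of occupied positions on which $\rho$ is injective. The event set is $\Sigma=\{e_0,\ldots,e_m\}$. Event $e_x$ moves a wafer from $x$ to $x+1$, where $e_0$ brings in a new wafer and $e_m$ removes a finished one. It is \emph{possible} at $b$ if $x\in b$ (or $x=0$) and $\rho(x+1)$ is unoccupied (or $x=m$). The next state is $\Delta(b,e_x)$. Wafers cannot overtake one another.

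All events are controllable, and $\emptyset$ is the initial state and the only marker state. The state set $\B$ of the optimal nonblocking supervisor therefore consists of the states that are both reachable and coreachable. At $b\in\B$, a possible event $\sigma$ is \emph{enabled}, written $f_\sigma(b)=1$, if $\Delta(b,\sigma)\in\B$. Otherwise it is \emph{disabled}, and $f_\sigma(b)=0$.

\begin{defn}\label{def:loc}
Let $\Sigma'\subseteq\Sigma_l\subseteq\Sigma$. A \emph{local controller for $\Sigma'$ over $\Sigma_l$} consists of a deterministic automaton $(I,\Sigma_l,\delta,i_0)$, the \emph{tracker}, and functions $g_\sigma:I\to\{0,1\}$, $\sigma\in\Sigma'$, with the following property. If a string allowed by the supervisor leads from $\emptyset$ to $b$, and $s$ is its projection on $\Sigma_l$, then $i=\delta(i_0,s)$ is defined and
\[
g_\sigma(i)=f_\sigma(b)\quad\text{for every }\sigma\in\Sigma'\text{ possible at }b.
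\]
We say that the controller \emph{observes} $\Sigma_l$, and call $\Sigma_l\setminus\Sigma'$ its \emph{communication set}.
\end{defn}

A \emph{control cover} for $\Sigma'$ is a cover of $\B$ by cells with two properties. No event of $\Sigma'$ is enabled at one state of a cell and disabled at another. The successors in $\B$ of a cell under any one event lie in a single cell. A control cover that is a partition is a \emph{control congruence}. Every control cover yields a local controller whose tracker states are the cells, and which observes only $\Sigma'$ and the events that change the cell \cite[Theorem~2]{CW13}. (The marking condition of \cite{CW13} holds automatically here.) Our controllers will come from control congruences, whereas our lower bounds apply to all controllers in the sense of Definition~\ref{def:loc}.

\section{Problem Formulation}\label{sec:problem}

\begin{defn}\label{def:tool}
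A \emph{tree tool} is given by a rooted tree of $n\ge2$ \emph{robots} in which the root has exactly one child. Each edge, or \emph{link}, carries a \emph{buffer}. Each robot $R$ has a tour
\[
\tour(R)=R\;Y_1\;R\;Y_2\;\cdots\;R\;Y_s\;R,\qquad s\ge2.
\]
Each $Y_j$ is either a chamber used nowhere else, or the sequence $B\;\tour(R')\;B$, where $R'$ is a child of $R$ and $B$ is the buffer between them. Every child occurs exactly once. We require $Y_1$, $Y_s$, and at least one of any two consecutive $Y_j$ to be chambers. The route of the tool is the tour of the root.
\end{defn}

We call $Y_1$ and $Y_s$ the \emph{first} and \emph{last} chambers of $R$; they are distinct. Ancestors and descendants are always proper. The robots, buffers and chambers form the \emph{layout tree}. The route is a walk on this tree that uses each edge once in each direction and turns back only at chambers. A \emph{branch} at a vertex is a component left when that vertex is deleted.

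Every event is a \emph{pick}, which enters a robot position, or a \emph{drop}, which leaves one. The picks and drops of $R$ form its alphabet $\Sigma_R$, and these alphabets partition $\Sigma$. A local controller for $R$ means one for $\Sigma_R$.

A \emph{crossing} $X$ is a triple of consecutive positions with resources $Q,B,Q'$, where $B$ is a buffer. It is preceded by a chamber of $Q$ and followed by a chamber of $Q'$. Four events carry a wafer from the one chamber to the other, and we call them the \emph{events of $X$}. The first is the \emph{opening} $\pi(X)\in\Sigma_Q$. Each link has a downward crossing and, later on the route, an upward crossing. We write $\bar X$ for the crossing opposite to $X$. The crossing $X$ \emph{points toward} the robots on the $Q'$ side of its link, including $Q'$, and \emph{away from} all others.

The \emph{reservation} on a link requires that its upward crossing and the following chamber together hold at most one wafer. For a set $J$ of links, let $\B_J$ be the set of states that lie on a run from $\emptyset$ to $\emptyset$ respecting the reservations on $J$ throughout. This is the state set of the optimal nonblocking supervisor $S_J$ under those reservations. Enablement, local controllers and control covers for $S_J$ are defined as above, with $\B_J$ in place of $\B$. Thus $\B_\emptyset=\B$, and we write $S$ for $S_\emptyset$.

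Our problem has three parts. Over which event sets does a robot have a local controller for $S$? How many states must such a controller have? For which $J$ does $S_J$ have a \emph{nearest-neighbor localization}, that is, a local controller for each robot that observes only events of that robot and of adjacent robots?

\begin{rem}\label{rem:model}
The model in \cite{CW13} also has an uncontrollable event Process between each drop into a chamber and the next pick from it. It moves no wafer and can always be completed, so it does not affect the optimal decisions, and our controllers can ignore it. Our lower bounds hold even if it is observed: in their proofs, let all wafers be processed in the states from which the comparisons start, and insert Process after each drop in the common continuations.

As in \cite{CW13}, a controller need be correct only when the event is possible. If it must also enforce the overflow and underflow conditions built into $\Delta$, it suffices to track in addition the robot's own chambers and adjacent buffers. This involves only adjacent robots, and the lower bounds still apply.
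\end{rem}

\section{The Optimal Supervisor}\label{sec:sup}

\subsection{An Acyclicity Criterion}

In this subsection the route need not come from a tree tool. We use only the following property.

\noindent\emph{Assumption 1.} For every shared position $x$ with $1<x<m$, each path from $\rho(x+1)$ to $\rho(x-1)$ in the route digraph, including a path of length zero, passes through $\rho(x)$.

Any walk on a tree that turns back only at chambers satisfies Assumption~1. In particular, tree tools do.

Fix a state $b$. A \emph{token} is an occupied shared position, and a \emph{hole} is an empty chamber. A state without tokens is a \emph{rest state}. The \emph{excess} $\varepsilon[x,y]$ of an interval of positions is its number of tokens minus its number of holes. Equivalently, it is the number of wafers minus the number of chambers. The interval is \emph{overfull} if its excess is positive.

For a token $x$, let $\mu(x)$ be the least $w>x$ with $\varepsilon[x,w]=0$, or $m+1$ if there is none. Thus $\mu(x)$ is the hole matched to $x$ when tokens are read as left brackets and holes as right brackets. The \emph{way} of $x$ is the set of positions strictly between $x$ and $\mu(x)$. The interval $[x,w]$ is overfull for every $w$ on the way of $x$.

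\begin{defn}
The \emph{overload digraph} $O(b)$ has an edge $\rho(x)\to\rho(y)$ for each overfull interval $[x,y]$ with shared ends $x<y$. The \emph{waiting digraph} $W(b)$ has an edge $\rho(x)\to\rho(y)$ for each token $x$ and each shared position $y$ on its way. The vertices of both are the shared resources, and a selfloop counts as a cycle.
\end{defn}

Clearly $W(b)$ is a subgraph of $O(b)$.

\begin{thm}\label{thm:sup}
Let the route satisfy Assumption~1.
\begin{enumerate}
\item[(i)] A state $b$ belongs to $\B$ if and only if $O(b)$ is acyclic.
\item[(ii)] A reachable state $b$ belongs to $\B$ if and only if $W(b)$ is acyclic. This can be tested in time linear in $m$.
\end{enumerate}
\end{thm}

The proof rests on two lemmas. A \emph{clear move} carries one wafer from its position, or from the entrance, to the next chamber, with no other event intervening. If there is no next chamber, it carries the wafer out.

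\begin{lem}\label{lem:evac}
For any route, if $W(b)$ is acyclic then $b$ can be emptied by clear moves.
\end{lem}

\noindent\emph{Proof.} We use induction on the number of tokens. A rest state is emptied by always moving the foremost wafer.

Otherwise, by acyclicity, some token $x$ has no occupied shared resource on its way. Its way then contains no token, and hence no hole. Advance each wafer in $[x,\mu(x)-1]$ by one clear move, foremost first. The net effect is to remove the token $x$ and, if $\mu(x)\le m$, to fill the hole $\mu(x)$. Deleting this innermost bracket leaves $\mu$ unchanged on all other tokens. So the new waiting digraph is a subgraph of $W(b)$. \hfill$\square$

\begin{lem}\label{lem:nec}
Under Assumption~1, $O(b)$ is acyclic for every $b\in\B$.
\end{lem}

\noindent\emph{Proof.} Fix a run from $\emptyset$ to $\emptyset$ that is in state $b$ at a time $t$ between events. A \emph{visit} is the stay of one wafer at one position. Visits to the same resource do not overlap, so time orders them totally; denote this order by $\preceq$. For an occurrence $u$ of an event $e_x$ with $1\le x<m$, let $u^-$ be the visit that $u$ ends and $u^+$ the visit that it begins. Write $u\rhd v$ if $u^+$ and $v^-$ are visits to the same resource and
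\[
v^-\preceq u^+,\quad\text{strictly if that resource is a chamber.}
\]

First we show that a cycle of $O(b)$ gives a cycle of $\rhd$. Let $[x,y]$ be an overfull interval with shared ends and $p$ chambers. Let $w_0,\ldots,w_p$ be its $p+1$ rearmost wafers at time $t$, listed from the rear. For $x\le z<y$, let $u_z$ be the occurrence of $e_z$ that moves $w_k$, where $k$ is the number of chambers in $[x,z]$. Let $x<z<y$. If $z$ is shared, then $u_z^-=u_{z-1}^+$. If $z$ is a chamber, then $u_z^-$ is the visit of the preceding wafer. In both cases $u_{z-1}\rhd u_z$.

The visit $u_x^-$ begins before $t$, and the visit $u_{y-1}^+$ ends after $t$. Suppose the next interval of the cycle starts at the resource $\rho(y)$, and let $v$ be the first occurrence of its chain. Then $v^-$ begins before $u_{y-1}^+$ ends, so $u_{y-1}\rhd v$. The chains therefore close up into a cycle.

Next we show that $\rhd$ has no cycle. Suppose $u_1\rhd\cdots\rhd u_L\rhd u_1$ is a shortest one. It traces a closed walk in the route digraph. Some stretch $u_i,\ldots,u_j$, with $i<j$, traces a simple cycle.

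Let $u\rhd v$ be consecutive on this simple cycle. If $v^-=u^+$, then $u$ and $v$ are occurrences of $e_{z-1}$ and $e_z$ for a shared position $z$. The rest of the simple cycle leads from $\rho(z+1)$ to $\rho(z-1)$ and avoids $\rho(z)$, contrary to Assumption~1. Hence $v^-\prec u^+$, and $v$ occurs before $u$.

It follows that $u_j$ occurs before $u_i$. If the stretch is the whole cycle, then also $u_j\rhd u_i$, so $u_i$ occurs before $u_j$, which is absurd. Otherwise, since $u_j^+$ begins before $u_i^-$ ends, we have (with cyclic indices)
\[
u_{j+1}^-\preceq u_j^+\preceq u_i^-\preceq u_{i-1}^+ .
\]
The first relation is strict if the resource is a chamber. Thus $u_{i-1}\rhd u_{j+1}$, and deleting the stretch gives a shorter cycle, a contradiction. \hfill$\square$

\noindent\emph{Proof of Theorem~\ref{thm:sup}.} Lemma~\ref{lem:nec} gives both ``only if'' statements, and Lemma~\ref{lem:evac} gives the ``if'' statement of (ii).

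Suppose $O(b)$ is acyclic. Then $b$ is coreachable by Lemma~\ref{lem:evac}. Reversing the route reverses the edges of $O(b)$, so $b$ can also be emptied along the reversed route. Played backward, that run leads from $\emptyset$ to $b$ along the original route. This proves (i).

For the time bound, scan the positions with a stack. Push each token, and pop at each hole if the stack is nonempty. On reaching a shared position $y$, the stack holds exactly the tokens whose way contains $y$. Record only the edge from the resource of the top token to $\rho(y)$. Every other token on the stack has a recorded edge to the one above it. So the recorded edges, at most $m$ in number, have the same transitive closure as $W(b)$, and a depth-first search completes the test. \hfill$\square$

\begin{exmp}
Assumption~1 cannot simply be omitted. On the route $A,C_1,B,C_2,A,C_3,B$, the state $\{2,3,4\}$ is reachable and coreachable. Yet $[1,5]$ is overfull, which gives a selfloop at $A$.
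\end{exmp}

\subsection{Why an Event Is Disabled}

From now on the route is that of a tree tool. Indices around a cycle are read cyclically.

\begin{lem}\label{lem:shape}
Let $c$ be a state, and let $Q_1\to\cdots\to Q_d\to Q_1$ be a shortest cycle of $W(c)$. Let $x_j$ be the token on $Q_j$, and $y_j$ the first position of $Q_{j+1}$ on its way. The intervals $[x_j,y_j]$ form a closed walk in the layout tree which, for each $j$, enters only one branch at $Q_j$. Moreover, one of the following holds:
\begin{enumerate}
\item[(i)] $d=1$, and $[x_1,y_1]$ reads $Q_1,C,Q_1$ with $C$ an occupied chamber;
\item[(ii)] there are crossings $X_1,\ldots,X_d$ with $x_j,x_j+1\in X_j$ and $y_j\in\bar X_{j+1}$ for all $j$.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} No $Q_l$ occurs strictly between $x_j$ and $y_j$, by the choice of $y_j$ and the minimality of the cycle. So the closed walk passes each $Q_j$ once. As it lies in a tree, it leaves $Q_j$ along the edge by which it arrives. If one of these edges leads to a chamber, the route returns at once, and (i) holds. Otherwise each of them joins a robot and a buffer. The two traversals of such an edge belong to opposite crossings, which gives (ii). \hfill$\square$

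\begin{lem}\label{lem:dis}
Let $\sigma\in\Sigma_R$ be disabled at $b\in\B$, and put $c=\Delta(b,\sigma)$. Then $\sigma$ is a pick, and at least one of the following holds:
\begin{enumerate}
\item[(a)] the position entered by $\sigma$ is followed by an occupied chamber;
\item[(b)] $\sigma=\pi(X_1)$ for a crossing $X_1$, and $\bar X_1$ holds a wafer;
\item[(c)] $\sigma=\pi(X_1)$, and there are crossings $X_2,\ldots,X_d$ ($d\ge1$) such that, in $c$, each $X_j$ contains a token whose way contains all of $\bar X_{j+1}$. The crossings $X_2,\ldots,X_d$ point toward $R$, and their buffers lie in the branch at $R$ entered by $X_1$.
\end{enumerate}
Conversely, a possible pick that satisfies (a) or (b) is disabled.
\end{lem}

\noindent\emph{Proof.} For the converse, (a) gives a selfloop in $O(c)$. Wafers in both crossings of a link give a cycle between its two robots, which covers (b).

Now let $\sigma$ be disabled. By Theorem~\ref{thm:sup}, $W(c)$ has a cycle, and we use the notation of Lemma~\ref{lem:shape}. The event $\sigma$ raises the excess of an interval only if the interval begins at the position $z$ that $\sigma$ enters. Since $O(b)$ is acyclic, some $x_j$ equals $z$; say $x_1=z$.

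Suppose $Q_1$ is a buffer. Replace the ends $x_1$ and $y_d$ by $x_1-1$ and $y_d+1$, which are positions of one robot. The intervals remain overfull in $c$, and none begins at $z$. They thus give a cycle in $O(b)$, which is impossible. Hence $Q_1=R$ and $\sigma$ is a pick.

Case (i) of Lemma~\ref{lem:shape} now gives (a). In case (ii) we have $\sigma=\pi(X_1)$. If $X_j=\bar X_{j+1}$ for some $j$, then both crossings of a link hold wafers in $c$. They do not both hold wafers in $b$, so one of them is $X_1$, and (b) holds.

Otherwise each $X_j$ precedes $\bar X_{j+1}$. A way ends only at a chamber or at the exit, so the way of $x_j$ contains all of $\bar X_{j+1}$. The last assertion of (c) holds because the walk passes through $R$ and enters only one branch at each $Q_j$. \hfill$\square$

\subsection{Rings}

The lower bounds use states in which a cycle of $W$ is about to close. We prepare them from rest states.

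\begin{lem}\label{lem:fill}
\begin{enumerate}
\item[(i)] Any hole $h$ of a rest state can be filled by a sequence of clear moves that has no other net effect. The sequence depends only on $h$ and on the contents of the chambers before $h$.
\item[(ii)] Clear moves preserve every reservation. For every $J$, all rest states belong to $\B_J$, and $S_J$ allows all clear moves between them.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} For (i), use induction on $h$. If $h$ is the earliest chamber, bring in a new wafer. Otherwise let $h'$ be the preceding chamber. If $h'$ is full, move its wafer to $h$ and refill $h'$. If $h'$ is empty, fill it and then move its wafer to $h$.

For (ii), only the opening of an upward crossing raises the count bounded by its reservation. A clear move that opens a crossing finds that crossing and the next chamber empty. Finally, by (i) and Lemma~\ref{lem:evac}, every rest state can be reached and emptied by clear moves. \hfill$\square$

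\begin{defn}
A \emph{ring} consists of a robot $U_0$, a link from $U_0$ to one of its children, and robots $U_1,\ldots,U_{d-1}$ below that link ($d\ge1$). None of $U_1,\ldots,U_{d-1}$ is a descendant of another, and they are listed in route order. Let $X_0$ be the downward crossing of the chosen link. For $j\ge1$, let $X_j$ be the upward crossing from $U_j$ to its parent. The \emph{segment} $A_j$ is the interval from the first position of $X_j$ to the last position of $\bar X_{j+1}$, with indices modulo $d$. The chamber just before $X_j$ is denoted by $p_j$.
\end{defn}

The segment $A_j$ leads from $U_j$ to $U_{j+1}$ and meets no ring robot in between. For $j\ge1$, the positions between $A_{j-1}$ and $A_j$ form the interior of $\tour(U_j)$, and $p_j$ is the last chamber of $U_j$. No chamber of a ring robot lies in a segment.

\begin{lem}\label{lem:ring}
Let $b$ be a rest state in which all $p_j$ are full. For $V\subseteq[0,d-1]$, let $b_V$ result from $b$ by the openings $\pi(X_j)$, $j\in V$. Suppose that the first chamber of $U_j$ is empty whenever $1\le j\le d-1$, $j\notin V$ and $j-1\in V$. Then $b_V\notin\B$ if and only if $V=[0,d-1]$ and no segment contains a hole.
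\end{lem}

\noindent\emph{Proof.} The openings belong to distinct robots and are possible in any order, so $b_V$ is reachable. Its tokens are the first positions of the $X_j$, $j\in V$.

Let $j\in V$ with $j<d-1$. Then $\tour(U_{j+1})$ contains a hole: $p_{j+1}$ if $j+1\in V$, and the first chamber otherwise. No token lies between the token on $U_j$ and this hole. So its way meets no ring robot other than $U_{j+1}$. The same is true for $j=d-1$, since the only ring robot on the rest of the route is $U_0$.

Hence the only possible edges of $W(b_V)$ between ring robots are $U_j\to U_{j+1}$. This edge is present exactly when $j\in V$ and $A_j$ contains no hole. Now apply Theorem~\ref{thm:sup}(ii). \hfill$\square$

The \emph{test string} of $U_r$ consists of the openings $\pi(X_j)$, $j\ne r$, in order of decreasing $j$. Let $b$ be a rest state with all $p_j$ full, and suppose that $r=0$ or that the first chamber of $U_r$ is empty. Lemma~\ref{lem:ring} then applies after each step of the test string, and after a final $\pi(X_r)$. We obtain:
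\begin{quote}
(T) $S$ allows the test string from $b$. Afterward $\pi(X_r)$ is possible, and it is disabled if and only if no segment contains a hole.
\end{quote}

\section{Supervisor Localization}\label{sec:loc}

All our controllers are built from counters. The number of wafers in an interval $[x+1,y]$ is raised by $e_x$, lowered by $e_y$, and unchanged by every other event. Partition the states of a supervisor according to any family of such counts. Each event then maps a cell into one cell, and only the events that delimit the intervals change the cell. The partition is therefore a control congruence as soon as the counts determine the control decisions.

\subsection{Communication}

\begin{thm}\label{thm:com}
Let $R$ be a robot of a tree tool, and let $\Sigma_R\subseteq\Sigma_l\subseteq\Sigma$. Then $R$ has a local controller for $S$ over $\Sigma_l$ if and only if $\Sigma_l$ contains
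\begin{enumerate}
\item[(i)] the opening of every crossing that points toward $R$, and
\item[(ii)] at least one event of every crossing that points away from $R$.
\end{enumerate}
In that case the controller can be obtained from a control congruence. Consequently $R$ must observe an event of every other robot, and its smallest communication sets have $2(n-1)-\deg R$ events, where $\deg R$ is the number of links at $R$.
\end{thm}

Thus $R$ must learn at once of every wafer sent in its direction, anywhere in the tool. A wafer that moves away from $R$ may be reported at any stage of its crossing.

\noindent\emph{Proof.} (If) Partition $\B$ by the wafer counts of all intervals delimited by two events of $\Sigma_l$. Let $b,b'$ lie in one cell, and let $\sigma\in\Sigma_R$ be possible at both and disabled at $b$. The successors $c,c'$ again have equal counts. We show that $\sigma$ is disabled at $b'$, following the cases of Lemma~\ref{lem:dis}.

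In case (a), the chamber is delimited by two events of $R$. In case (b), $\bar X_1$ is delimited by its opening, which is observed by (i), and by a drop of $R$. So the same case holds at $b'$.

In case (c), let $a_j$ be the first position of $X_j$. Each opening $\pi(X_j)$ is observed, as it belongs to $\Sigma_R$ or falls under (i). By (i) and (ii), every crossing has an observed event; let $e_w$ be one for $\bar X_{j+1}$. The position $w$ lies in $\bar X_{j+1}$ or is the chamber just before it. So $w$ is on the way of a token in $X_j$, and $[a_j,w]$ is overfull in $c$. This interval is delimited by observed events, so it is overfull in $c'$ too. It stays overfull when extended to the last position of $\bar X_{j+1}$, because only shared positions are added. The robot at that position is $\rho(a_{j+1})$. Hence $O(c')$ has a cycle, and $\sigma$ is disabled at $b'$.

(Only if) Let $X$ point toward $R$ and start at the robot $R'$. If one of $R,R'$ is an ancestor of the other, take the ring formed by these two robots. Otherwise take the ring formed by the root, $R$ and $R'$; this is a ring because the root has one child. In both cases $X$ is the ring crossing that starts at $R'$. Let $\sigma$ be the opening of the ring crossing that starts at $R$. Let $b$ be the rest state in which exactly the $p_j$ and the chambers in the segments are full.

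The first chamber of each $U_j$, $j\ge1$, is empty, so Lemma~\ref{lem:ring} applies to every $V$. From $b$, let the third ring robot, if there is one, perform its opening. Now $\sigma$ and $\pi(X)$ are both enabled, but after $\pi(X)$ the event $\sigma$ is disabled. Hence $\pi(X)\in\Sigma_l$, which proves (i).

Every crossing that points away from $R$ has the form $\bar X$ for such an $X$. If $\bar X$ starts at $R$, its opening is in $\Sigma_R$. Otherwise it starts at no ring robot. Indeed, in the three-robot ring the parent of $R'$ is not the root, since the child of the root is comparable with every robot. So the chamber before $\bar X$ lies in a segment and is full, while the chamber after $\bar X$ is empty.

The clear move along $\bar X$ therefore leads from $b$ to a rest state $b'$ with a hole in a segment. It changes no $p_j$ and no chamber of $R$. By (T), the test string of $R$ leaves $\sigma$ disabled when run from $b$, and enabled when run from $b'$. The two histories differ only by the four events of $\bar X$, which proves (ii).

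Finally, (i) requires exactly one event of each of the other $n-1$ robots. Condition (ii) requires one more event outside $\Sigma_R$ for each of the $n-1-\deg R$ links not incident with $R$. \hfill$\square$

\subsection{State Size}

Observing more events can make a tracker smaller, because an event reveals part of the state. It does not avoid exponential growth here.

\begin{thm}\label{thm:mem}
In a tree tool with $n$ robots, every local controller for $S$ of any robot, over any event set, has at least $2^{(n-2)/2}$ tracker states. If the tree is a path, it has at least $2^{n-2}$.
\end{thm}

\noindent\emph{Proof.} Let the robot $R$ have $a$ ancestors, and let $h_R$ be its first chamber. Define two sets of chambers:
\begin{itemize}
\item $K_1$ consists of the first chambers of all robots other than $R$ and its ancestors;
\item $K_2$ consists of the first chambers of the descendants of $R$, and the last chambers of its ancestors other than the root.
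\end{itemize}
Then $|K_1|=n-1-a$ and $|K_2|\ge a-1$, so one of the sets has at least $(n-2)/2$ elements. On a path, $|K_2|\ge n-2$. It suffices to prove the bound $2^{|K|}$ for $K\in\{K_1,K_2\}$.

For $Z\subseteq K$, let $b^Z$ be the rest state whose holes are $Z\cup\{h_R\}$. Take $Z\ne Z'$, and let $h$ be the earliest chamber at which they differ. Say $h\in Z'$, and let $Q$ be its robot. We claim that some ring containing $R$ has the following property:
\begin{quote}
$(*)$ The chamber $h$ lies in a segment. Every other chamber of $K\cup\{h_R\}$ that lies in a segment, or is one of the $p_j$, precedes $h$.
\end{quote}

Suppose first that $Q$ is an ancestor of $R$. Take the ring formed by the parent of $Q$ and $R$. Here $h$ is the last chamber of $Q$. It lies in $A_1$, after $p_0$, $p_1$ and all other chambers of the segments.

Otherwise $h$ is the first chamber of $Q$. If $Q$ is a descendant of $R$, put $U_0=R$. If not, then $K=K_1$, the robots $Q$ and $R$ are incomparable, and we let $U_0$ be the root. Choose the link from $U_0$ toward $Q$. Let $P$ be the set of descendants of $U_0$ that are equal to $Q$, ancestors of $Q$, or ancestors of $R$. The other ring robots are the children of members of $P$ that are not themselves in $P$. When $U_0\ne R$, they include $R$, because the parent of $R$ is then not the root.

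The chambers in the segments are exactly those of the robots in $P$. Those among them that belong to $K\cup\{h_R\}$ are $h$ and first chambers of ancestors of $Q$, which precede $h$. The chamber $p_0$ precedes all segments. Each other $p_j$ is the last chamber of a robot that is not an ancestor of $R$, so it is not in $K\cup\{h_R\}$. This proves the claim.

The states $b^Z$ and $b^{Z'}$ agree before $h$. By Lemma~\ref{lem:fill}, one and the same allowed string fills, in both states, all holes before $h$ that lie in a segment or are among the $p_j$. By $(*)$, all $p_j$ are then full. The segments contain no hole in the first state, and contain the hole $h$ in the second. If $R\ne U_0$, then $h_R$ is still empty. By (T), after the test string of $R$ its opening is disabled in the first case and enabled in the second.

Thus a common continuation leads from $b^Z$ and $b^{Z'}$ to opposite decisions. Strings that reach the $2^{|K|}$ states $b^Z$ must therefore take the tracker to distinct states. \hfill$\square$

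\subsection{Reservations}

Call a link \emph{inner} if it is not incident with the root. The \emph{loop} of a link $\ell$ is the interval from the first position of its downward crossing to the last position of its upward crossing. Let $\kappa_\ell$ be the number of chambers in this loop. By Theorem~\ref{thm:sup}, the loop holds at most $\kappa_\ell$ wafers in every state of $\B$.

\begin{thm}\label{thm:res}
For a tree tool, $S_J$ has a nearest-neighbor localization if and only if $J$ contains every inner link. In that case $S_J$ disables a possible event exactly when the event
\begin{enumerate}
\item[(L1)] picks a wafer whose next position is an occupied chamber;
\item[(L2)] opens a crossing whose opposite crossing holds a wafer;
\item[(L3)] violates a reservation in $J$; or
\item[(L4)] opens the downward crossing of a link $\ell$ whose loop holds $\kappa_\ell$ wafers.
\end{enumerate}
Moreover, in that case the smallest local controller for the downward opening of $\ell$ has between $\kappa_\ell+1$ and $4(\kappa_\ell+1)$ states. Every other event has a local controller with at most $8$ states. The upper bounds are attained with nearest-neighbor observation.
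\end{thm}

Rules (L1)--(L4) extend to trees the control and coordination logic found in \cite{CW13} for five robots. The new points are that they suffice in general and that every inner reservation is needed.

\noindent\emph{Proof.} Let $b\in\B_J$, and let $c=\Delta(b,\sigma)$ for a possible event $\sigma$. For every $J$,
\begin{equation}\label{eq:res}
c\in\B_J\iff c\in\B\ \text{ and }c\text{ satisfies the reservations in }J.
\end{equation}
Indeed, a state of $\B$ can be emptied by clear moves, by Theorem~\ref{thm:sup} and Lemma~\ref{lem:evac}. These preserve the reservations by Lemma~\ref{lem:fill}.

(Only if) Let $\ell\notin J$ be an inner link with lower robot $R$. Take the ring formed by the root and $R$, and the rest state in which exactly $p_0$, $p_1$ and the chambers in the segments are full. This state is in $\B_J$. Neither ring opening is restricted by a reservation in $J$. By Lemma~\ref{lem:ring} and (\ref{eq:res}), each opening is enabled, and each is disabled once the other has occurred. So $R$ and the root must observe each other, although they are not adjacent.

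(If) Let $J$ contain every inner link. An event under (L1)--(L4) is disabled, by Lemma~\ref{lem:dis}, the bound on loops, and (\ref{eq:res}). Conversely, let $\sigma\in\Sigma_R$ be disabled at $b\in\B_J$ without falling under (L1)--(L3). By (\ref{eq:res}), $c\notin\B$, so case (c) of Lemma~\ref{lem:dis} holds.

Suppose some $X_j$ is upward. It is followed on the route by the crossing $\bar X_{j+1}$. The upward crossing at the root is the last crossing of the route, so the link of $X_j$ is inner. By its reservation, the token in $X_j$ is the only wafer in $X_j$ and the next chamber. Its way therefore ends at that chamber, a contradiction.

So every $X_j$ is downward. In particular, $X_1$ enters a branch below $R$. All crossings there that point toward $R$ are upward, so $d=1$. The way of a token in $X_1$ thus contains $\bar X_1$. Hence the loop is overfull in $c$, and (L4) applies.

Each rule reads one wafer count. For (L1) and (L4), the interval is delimited by two events of the acting robot. For (L2) and (L3), it is delimited by one event of that robot and one of a neighbor. Partitioning $\B_J$ by the relevant counts gives a nearest-neighbor control congruence, for a single event or for a whole robot. The counts in (L1)--(L4) take at most $2$, $4$, $2$ and $\kappa_\ell+1$ values, respectively. A downward opening needs only (L2) and (L4), an upward opening only (L2) and (L3), and any other event at most (L1). This gives the upper bounds.

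For the lower bound, let $b_k$, $0\le k\le\kappa_\ell$, be the rest state in which exactly the last $k$ chambers of the loop are full. Let $k<k'$. By Lemma~\ref{lem:fill}, one string fills, from both $b_k$ and $b_{k'}$, the first $\kappa_\ell-k'$ chambers of the loop and the chamber before the loop. The downward opening is then enabled in the first case and disabled in the second. So the tracker has at least $\kappa_\ell+1$ states. \hfill$\square$

\section{Case Study Cluster Tool}\label{sec:case}

Let $\CT_n$ be the tree tool on the path $R_n,\ldots,R_1$ with root $R_n$. Link $i$ joins $R_i$ and $R_{i+1}$ through the buffer $B_i$, and
\begin{align*}
\tour(R_1)&=R_1\,C_{11}\,R_1\,C_{13}\,R_1\,C_{12}\,R_1,\\
\tour(R_i)&=R_i\,C_{i1}\,R_i\,B_{i-1}\,\tour(R_{i-1})\,B_{i-1}\,R_i\,C_{i2}\,R_i\qquad(2\le i\le n).
\end{align*}
The specification $D_i$ of \cite{CW13} makes pick-$C_{i2}$ and pick-$C_{i+1,2}$ alternate, so it is the reservation on link $i$. The system of \cite{CW13} is $\CT_5$ with $D_1,D_2,D_3$. That of \cite{SSR10,SSR12} is $\CT_4$ without reservations.

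For $1\le j\le k\le n-1$, let $\mathrm{In}(j,k)$ be the number of wafers from the downward crossing of link $k$ through that of link $j$. Let $\mathrm{Out}(j,k)$ be the number from the upward crossing of link $j$ through that of link $k$. Each of these two intervals contains $k-j$ chambers.

\begin{prop}\label{prop:line}
A state of $\CT_n$ belongs to $\B$ if and only if
\begin{enumerate}
\item[(C1)] no three consecutive positions of the form robot, chamber, robot hold two wafers;
\item[(C2)] the loop of each link $k$ holds at most $2k+1$ wafers; and
\item[(C3)] $\min\{\mathrm{In}(j,k),\mathrm{Out}(j,k)\}\le k-j$ for all $j\le k$.
\end{enumerate}
\end{prop}

\noindent\emph{Proof.} A violation of any condition gives a cycle in the overload digraph.

Conversely, let $b$ satisfy the conditions, and suppose $W(b)$ has a cycle. The robots and buffers form a path, and the walk of Lemma~\ref{lem:shape} enters one branch at each $Q_j$, so $d\le2$. Case (i) of that lemma violates (C1). In case (ii), extend each interval to the ends of its crossings. The result violates (C2) if $d=1$, and (C3) if $d=2$.

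So $W(b)$ is acyclic, and $b$ is coreachable by Lemma~\ref{lem:evac}. The reversed route is again a copy of $\CT_n$, and reversal preserves (C1)--(C3). Hence $b$ is also reachable. \hfill$\square$

As a check on the model, which no proof uses, we counted link by link the states of $\CT_5$ that satisfy (C1)--(C3) and $D_1,D_2,D_3$. Processed and unprocessed wafers were not distinguished. The total is $3{,}227{,}412$, which is the size of the monolithic state tracker reported in \cite{CW13}.

The conditions (C3) with $j<k$ involve robots arbitrarily far apart. The next example shows how they act.

\begin{exmp}
In $\CT_5$ without reservations, take the rest state with wafers in
\[
C_{51},\ C_{41},\ C_{31},\ C_{21}\qquad\text{and}\qquad C_{12},\ C_{22},\ C_{32},\ C_{42}.
\]
The optimal supervisor enables pick-$C_{51}$, and it enables pick-$C_{12}$. If both occur, then $\mathrm{In}(1,4)=\mathrm{Out}(1,4)=4$, and the tool can never be emptied. Rules (L1), (L2) and (L4) object to neither pick. Whichever end robot acts first, the robot at the opposite end must learn of it before its own next move.
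\end{exmp}

Table~\ref{tab} compares the two problems. The middle column follows from Theorem~\ref{thm:res}, since the loop opened by pick-$C_{i1}$ has $2i-1$ chambers. The coordinator designed in \cite{CW13} for this event has $2i$ states, and no local controller for the event can have fewer.

The right column follows from Theorems~\ref{thm:com} and~\ref{thm:mem}. For the bounds on single events, run the proof of Theorem~\ref{thm:mem} with only the descendants' part, or only the ancestors' part, of $K_2$. The event tested is then always pick-$C_{i1}$, or always pick-$C_{i2}$, respectively. The exponential upper bound holds because the route has $8n-1$ positions.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{Best possible localization of $\CT_n$, with and without reservations.}\label{tab}
\centering
\begin{tabular}{|l|c|c|}\hline
 & With $D_1,\ldots,D_{n-2}$ & Without reservations\\\hline
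Robots observed by $R_i$ & neighbors only & all others\\
Tracker states for pick-$C_{i1}$, $i\ge2$ & between $2i$ and $8i$ & at least $2^{i-1}$\\
Tracker states for pick-$C_{i2}$, $i\le n-1$ & at most $8$ & at least $2^{n-i-1}$\\
Tracker states for robot $R_i$ & at most linear in $i$ & between $2^{n-2}$ and $2^{8n}$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

We have described the optimal nonblocking supervisor of every tree tool and used the description to study all of its localizations. Given the global state, each control decision takes linear time. Yet without reservations each robot must observe every other robot and needs a tracker with exponentially many states. Reservations on the inner links reduce control to nearest-neighbor counting, and no set of reservations that omits an inner link does so. The locality found in \cite{CW13} is therefore due to the specifications $D_i$.

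We have not determined the exact exponential growth rate of the smallest tracker. Nor have we compared reservations with other restrictions that might restore locality while permitting more behavior.

\end{document}
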